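\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\KL}{KL}

\title{\bf On the Last-Iterate Convergence of Optimistic Multiplicative Weights with Varying Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimistic Multiplicative Weights Update (OMWU) is a standard method for solving zero-sum games by self-play. With a constant step size its average iterate converges at rate $\mathcal O(1/t)$, but its last iterate has no rate that holds for all games of a given size. Cai et al.\ (2024) proved this for a family of optimistic algorithms, and conjectured that it remains true when the step size varies, in particular when it decreases. We disprove this conjecture and determine how much can be gained. Over all step size schedules fixed in advance, the best worst-case duality gap of the last iterate of OMWU in games with $d$ actions is of order $\log^2 d/(\log t\,\log\log t)$ as $t\to\infty$. The lower bound rests on the geometric decay of suboptimal actions that gives Natural Policy Gradient its linear rate. With the log barrier, for which this decay is absent, a decreasing step size gives a polynomial rate.
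\end{abstract}

\section{Introduction}
A two-player zero-sum game can be solved by letting two online learning algorithms play against each other. With multiplicative weights, the average of the strategies played approaches equilibrium \cite{FS}. Optimistic Multiplicative Weights Update (OMWU) counts the latest payoff twice, which improves the rate for the average to $\mathcal O(\log d/t)$ in games with $d$ actions \cite{RS,SALS}.

In many applications the object of interest is the strategy currently played, called the last iterate. The last iterate of OMWU converges \cite{DP}, but the known rates contain constants that depend on the game and can be arbitrarily bad \cite{WLZL}. We call a rate \emph{uniform} if it tends to zero and depends only on $t$ and $d$.

Cai, Farina, Grand-Cl\'ement, Kroer, Lee, Luo and Zheng \cite{Cai24} showed that OMWU with a constant step size has no uniform rate, even in $2\times2$ games. Their theorem covers Optimistic Follow-the-Regularized-Leader (OFTRL) with several regularizers, including the entropy, which gives OMWU, and the log barrier. In their conclusion they conjecture that the slow convergence persists under dynamic step sizes, and in particular under decreasing ones. This leads to the question studied here: \textit{Can a varying step size give OMWU a uniform last-iterate rate, and if so, what is the best one?}

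Our starting point is the analysis of Natural Policy Gradient (NPG) by Khodadadian, Jhunjhunwala, Varma and Maguluri \cite{KJVM}. They use a sublinear rate to find a threshold time after which every suboptimal action has a gap, and deduce that its probability then decays geometrically. For one agent this improves the rate. In a game, the same argument limits the rate, because the vanishing action may be the one that keeps the opponent near equilibrium.

\medskip\noindent\textbf{Main Contributions:}
\begin{itemize}
\item We show that no schedule fixed in advance gives OMWU a uniform rate better than $\log^2 d/(\log t\log\log t)$. Schedules that are bounded below by $t^{\alpha-1}$ for some $\alpha>0$ give no uniform rate at all.
\item We show that the step size $(\log t)/t$ gives the uniform rate $\mathcal O(\log d/\log t)$, which disproves the conjecture. A second decreasing schedule matches the lower bound asymptotically, up to an absolute constant.
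\item We show that OFTRL with the log barrier and a decreasing step size has a polynomial uniform rate. So the conjecture fails for OFTRL even if ``slow'' is weakened to ``slower than every power of $t$''.
\end{itemize}

\subsection{Related Work}
Without optimism, multiplicative weights with a constant step size moves away from an interior equilibrium \cite{BP}. For OMWU in games with a unique equilibrium, convergence was proved in \cite{DP}, and a game-dependent linear rate in \cite{WLZL}. The authors of \cite{HAM} prove convergence of optimistic methods with adaptive step sizes, without a rate. The closest work is \cite{Cai24}, together with its sequel \cite{Cai25} on the best and the random iterate. The theorems of both concern constant step sizes. From \cite{Cai24} we take the idea of a hard game whose equilibrium is close to the boundary.

Polynomial uniform rates are known for other algorithms. These include optimistic gradient descent \cite{COZ}, methods that add entropy to the payoffs \cite{CWC}, and methods that play the running average of another learner \cite{CLWZ}. We keep the algorithm of \cite{Cai24} and change only its step size.

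With step sizes close to $1/t$, multiplicative weights becomes smooth fictitious play with vanishing smoothing, for which average play is studied in \cite{LC,BF}. Our upper bounds use the Lyapunov function of smooth fictitious play \cite{HH} and the orthogonality of strategy and payoff velocities in zero-sum games \cite{HS}. The log barrier argument is modelled on short-step path following \cite{NN}.

Section \ref{sec:setup} defines the algorithm and relates it to NPG. Section \ref{sec:results} states and proves the theorems, leaving three lemmas to the appendix. Section \ref{sec:conclusion} concludes.

\section{Optimistic Multiplicative Weights for Zero-Sum Games}\label{sec:setup}
Fix $d\ge2$. A game is a matrix $A\in[-1,1]^{m\times n}$ with $m,n\le d$. The row player picks a distribution $x$ to minimize $x^\top Ay$, and the column player picks $y$ to maximize it. Let $\mathcal Z\subset\mathbb R^{m+n}$ be the set of such pairs $z=(x,y)$. The duality gap is
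\[
\Gap(z)=\max_j\,(A^\top x)_j-\min_i\,(Ay)_i .
\]
For any sequence $z_1,z_2,\dots$ and $t\ge2$, write $\hat z_t=\frac1t\big(z_{t-1}+\sum_{s<t}z_s\big)$. This is an average of $t$ terms.

A \emph{schedule} is a pair of positive sequences $(\eta^x_t,\eta^y_t)$. It may depend on $d$ but not on the game, and it need not be monotone. Put $\beta^x_t=t\eta^x_t$ and $\beta^y_t=t\eta^y_t$. OMWU starts from the uniform pair $z_1$, and for $t\geq 2$ it plays
\begin{equation}\label{eq:omwu}
x_t(i)\propto\exp\big(-\beta^x_t(A\hat y_t)_i\big),\qquad
y_t(j)\propto\exp\big(\beta^y_t(A^\top\hat x_t)_j\big).
\end{equation}
Thus the current step size multiplies the whole cumulative payoff, as is usual for OFTRL. We study
\[
G_d(t)=\sup_A\,\Gap(z_t).
\]
A uniform rate exists if and only if $G_d(t)\to0$.

\subsection{Relation to Natural Policy Gradient}
If row $i$ is worse than some other row by $\Delta$ against $\hat y_t$, then \eqref{eq:omwu} gives
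\begin{equation}\label{eq:decay}
x_t(i)\le e^{-\beta_t^x\Delta}=e^{-\eta^x_t\Delta t}.
\end{equation}
This is the geometric decay of \cite[Lemma 3.4]{KJVM}. If a player's payoffs do not depend on the opponent and the step size is constant, the player runs single-state NPG, for which the exponent is tight \cite[Proposition 3.1]{KJVM}.

\subsection{OMWU as Follow-the-Regularized-Leader}
When the players share their step size we drop the superscripts. Let $Fz=(Ay,-A^\top x)$. OFTRL with regularizer $R$ is
\begin{equation}\label{eq:oftrl}
z_t=S(-\beta_tF\hat z_t),\qquad S(u)=\arg\max_{z\in\mathcal Z}\{\langle z,u\rangle-R(z)\}.
\end{equation}
We call the first $m$ and the last $n$ coordinates the two \emph{blocks}. We write $g\equiv g'$ if $g-g'$ is constant on each block. Products, quotients and logarithms of vectors are taken entrywise.

For $R(z)=\sum_iz_i\log z_i$ we have $\log S(u)\equiv u$, and \eqref{eq:oftrl} is OMWU. For the log barrier $R(z)=-\sum_i\log z_i$ we have $1/S(u)\equiv-u$. The regularizer is the entropy unless stated otherwise.

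\section{Theoretical Results}\label{sec:results}
Theorems \ref{thm:lower} and \ref{thm:upper} together show that, for every $d\ge2$,
\begin{equation}\label{eq:main}
10^{-4}\log^2d\;\le\;\inf_{\text{schedules}}\ \limsup_{t\to\infty}\ G_d(t)\,\log t\,\log\log t\;\le\;3600\log^2d .
\end{equation}

Let $L=1+\log d$, $\ell=1+\log(d-1)\ge\log d$, and $\sigma(r)=1/(1+e^{-r})$. On $\mathcal Z$, $\KL$ denotes the sum of the Kullback--Leibler divergences of the two blocks. Similarly, $\|g\|_z^2$ is the sum over the blocks of the variance of $g$ under $z$. We use the following facts throughout.

\begin{lemma}\label{lem:basic}
For $g\in\mathbb R^{m+n}$ we have $\langle g,Fg\rangle=0$ and $\|Fg\|_\infty\le\|g\|_1$. For $z,z'\in\mathcal Z$ with positive entries,
\[
\|Fz\|_\infty\le1,\qquad|\Gap(z)-\Gap(z')|\le\|z-z'\|_1\le2\sqrt{\KL(z\|z')},\qquad\|\log z\|_z^2\le2L^2 .
\]
If $Fz\equiv g$, then $\Gap(z)=\sum_b\big(\sum_{i\in b}z_ig_i-\min_{i\in b}g_i\big)$, where $b$ runs over the blocks.
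\end{lemma}
\begin{proof}
The bound by $\KL$ is Pinsker's inequality. The function $(1+\log r)^2$ is concave for $r\ge1$, so Jensen's inequality gives $\sum_{i\in b}z_i(1+\log(1/z_i))^2\le L^2$, which bounds the variance. The remaining claims follow from the definitions.
\end{proof}

\subsection{A lower bound for every schedule}

\begin{theorem}\label{thm:lower}
Consider OMWU with an arbitrary schedule.
\begin{enumerate}
\item We have $\limsup_{t\to\infty}G_d(t)\log t\log\log t\ge10^{-4}\ell^2$.
\item If $\eta^x_t,\eta^y_t\ge t^{\alpha-1}$ for some $\alpha\in(0,1]$ and all large $t$, then $\limsup_{t\to\infty}G_2(t)\ge\alpha/400$.
\end{enumerate}
\end{theorem}

Part 2 covers all constant and increasing step sizes, and those of order $t^{-r}$ with $r<1$. For these the prediction of \cite{Cai24} is correct.

There are two obstacles to fast convergence. The first is the single-state calculation of \cite{KJVM}, which shows that $\beta_t$ must be large.

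\begin{lemma}\label{lem:static}
For $t\ge2$ and $\beta\in\{\beta^x_t,\beta^y_t\}$, we have $G_d(t)\ge\frac14\min\{1,\ell/\beta\}$.
\end{lemma}
\begin{proof}
Let every row of $A$ be $(\Delta,0,\dots,0)\in\mathbb R^d$, where $\Delta=\min\{1,\ell/\beta^y_t\}$. Then $y_t(1)=\sigma(\beta^y_t\Delta+1-\ell)\le\sigma(1)<3/4$, and $\Gap(z_t)=\Delta(1-y_t(1))$. Replacing $A$ by $-A^\top$ exchanges the players.
\end{proof}

The second obstacle is that $\beta_t$ must grow slowly. We build a game in which the column player has a slight preference for column 1, and row 1 punishes him for using it with probability above a level $\omega$. While his \emph{average} play is below $\omega$, row 1 has a gap, and by \eqref{eq:decay} it is almost absent. He therefore behaves like single-state NPG, and his \emph{current} play passes $\omega$.

\begin{lemma}\label{lem:overshoot}
Let $t\ge27$, $\gamma\in(0,1/2]$ and $B=\beta^y_t$. Suppose that
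\begin{enumerate}
\item[(i)] $B\ge4\ell$ and $\gamma B^2\ge100$;
\item[(ii)] $\beta^y_s\le B$ for $2\le s\le t$, and $\beta^y_s\le(1-\gamma/\ell)B$ for $2\le s\le t/2$;
\item[(iii)] $\gamma\beta^x_s\ge108\log\min\{B,t\}$ for $t^{1/3}\le s<t$.
\end{enumerate}
Then $G_d(t)\ge\gamma/100$.
\end{lemma}

Appendix \ref{app:overshoot} proves this lemma. To obtain the theorem, we use an assumed rate to verify (iii) beyond the threshold $t^{1/3}$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Part 1.} Let $c=10^{-4}$ and $\tau=\log t$. Suppose that $G_d(t)\le c\ell^2/(\tau\log\tau)$ for all large $t$. By Lemma \ref{lem:static},
\begin{equation}\label{eq:betalow}
\beta^x_t,\ \beta^y_t\ \ge\ \frac{\tau\log\tau}{4c\ell}\qquad\text{for all large }t .
\end{equation}
Put $b_t=\log\beta^y_t$. Then $b_t/\sqrt{\log\log t}\to\infty$. Hence there are arbitrarily large $t$ such that
\[
b_s\le b_t\sqrt{\log\log s/\log\log t}\qquad\text{for all }16\le s\le t .
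\]
Take such a $t$, and set
\[
\xi=\frac{b_t}{3\tau\log\tau},\qquad\gamma=\tfrac12\min\{\ell\xi,1\}.
\]
We check the conditions of Lemma \ref{lem:overshoot} for large $t$. Condition (i) follows from \eqref{eq:betalow}.

For $16\le s\le t$ we have $b_s\le b_t$. If also $s\le t/2$, then $\log\log s\le\log\tau-(\log2)/\tau$, which gives $b_s\le b_t-\xi$. Therefore
\[
\beta^y_s/\beta^y_t\le e^{-\xi}\le1-\tfrac12\min\{\xi,1\}\le1-\gamma/\ell .
\]
For $s<16$ we have $\beta^y_s\le\beta^y_t/2$ once $t$ is large. This proves (ii).

For $s\ge t^{1/3}$, \eqref{eq:betalow} gives $\beta^x_s\ge\tau\log\tau/(13c\ell)$. If $\ell\xi\le1$, then $\gamma\beta^x_s\ge b_t/(78c)\ge108b_t$. Otherwise $\gamma\beta^x_s\ge\tau\log\tau/(26c\ell)\ge108\tau$. This proves (iii).

The lemma now gives $G_d(t)\,\tau\log\tau\ge\frac1{200}\min\{\ell b_t/3,\ \tau\log\tau\}$. The right side tends to infinity, which contradicts our assumption.

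\emph{Part 2.} Here $\ell=1$. Since $\beta^y_t/t^{\alpha/2}\to\infty$, there are arbitrarily large $t$ with $\beta^y_s\le(s/t)^{\alpha/2}\beta^y_t$ for all $2\le s\le t$. As $2^{-\alpha/2}\le1-\alpha/4$, condition (ii) holds with $\gamma=\alpha/4$. Conditions (i) and (iii) hold for large $t$, because $B\geq t^\alpha$ and $\beta^x_s\ge t^{\alpha/3}$ for $s\ge t^{1/3}$.
\end{proof}

\subsection{Decreasing step sizes with a uniform rate}
Both players now use the step size $\eta_t=\beta_t/t$. The optimal schedule works in epochs. Define
\[
T_j=(j!)^3,\qquad B_j=\frac{j(1+\log j)^2}{100L}\quad(j\ge1),\qquad\kappa_j=\frac{\log(B_j/B_{j-1})}{\log j}\quad(j\ge2).
\]
For $T_{j-1}\le t\le T_j$, which we call epoch $j$, let
\begin{equation}\label{eq:schedule}
\beta_t=B_{j-1}\,\min\{t/T_{j-1},\,j\}^{\kappa_j}.
\end{equation}
So $\beta_t$ grows from $B_{j-1}$ to $B_j$ until time $jT_{j-1}$, and then rests until $T_j$. Since $\kappa_j<1$ for $j\ge3$, the step size $\eta_t$ is decreasing for $t\ge2$.

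\begin{theorem}\label{thm:upper}
Consider OMWU.
\begin{enumerate}
\item For $\eta_t=(\log t)/t$, we have $G_d(t)\le C\log d/\log t$ for all $t\ge2$, where $C$ is an absolute constant.
\item For the schedule \eqref{eq:schedule}, we have $\limsup_{t\to\infty}G_d(t)\log t\log\log t\le600L^2\le3600\log^2d$.
\end{enumerate}
\end{theorem}

Neither part assumes a unique equilibrium. The extra factor $\log\log t$ in part 2 comes from the tightness of \eqref{eq:decay}. An action with probability below $\beta^{-1/2}$ has a gap of order at least $(\log\beta)/\beta$. The current play may therefore differ from the average play by a small multiple of this amount without making that action profitable.

We compare $z_t$ with the average play and the response to it:
\[
w_t=\frac1t\sum_{s\le t}z_s,\qquad u_t=-\beta_tFw_t,\qquad\pi_t=S(u_t),\qquad U_t=\KL(w_t\|\pi_t).
\]

\begin{lemma}\label{lem:track}
For OMWU and $t\ge2$,
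\[
U_t\le2L+2\beta_t,\qquad\Gap(w_t)\le(U_t+2L)/\beta_t,\qquad\|z_t-\pi_t\|_1\le4\eta_t .
\]
If $2\le s\le t$, $\kappa\in[0,1/4]$, and $1\le\beta_{r+1}/\beta_r\le1+\kappa/r$ for $s\le r<t$,\[
U_t\le\sqrt{\frac{s+1}{t+1}}\;U_s+24L^2\kappa^2+\frac{8\beta_t^2}{s}.
\]
\end{lemma}

Part 2 also needs a bound on the speed of $\pi_t$. Let $J$ be the Jacobian of $S$. For a parameter $\kappa\in[0,1/4]$, define
\begin{equation}\label{eq:defK}
a_t=\kappa u_t-\beta_tF(\pi_t-w_t),\qquad v_t=J(u_t)a_t/\pi_t,\qquad K_t=\langle a_t,J(u_t)a_t\rangle .
\end{equation}
Rearranging the first definition gives
\begin{equation}\label{eq:payoff}
\beta_tF\pi_t=-a_t-(1-\kappa)u_t .
\end{equation}
For the entropy, $v_t$ is $a_t$ minus its $\pi_t$-mean in each block, and $K_t=\|a_t\|_{\pi_t}^2=\sum_i\pi_{t,i}v_{t,i}^2$. For the log barrier, $a_t\equiv v_t/\pi_t$ and $K_t=\sum_iv_{t,i}^2$. In both cases $\pi_tv_t$ sums to zero on each block.

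\begin{lemma}\label{lem:speed}
Consider \eqref{eq:oftrl} with either regularizer. If $\beta_{t+1}=\beta_t(1+1/t)^\kappa$, then
\[
K_{t+1}-K_t=\frac1t\Big[Q_t-2(1-2\kappa)K_t+2\kappa(1-\kappa)\langle\pi_tv_t,u_t\rangle\Big]+\mathcal O\Big(\frac{\beta_t^2(1+\beta_t)^2}{t^2}\Big).
\]
Here $Q_t=\sum_i\pi_{t,i}v_{t,i}^3$ for the entropy and $Q_t=2\sum_iv_{t,i}^3$ for the log barrier. The implied constant depends only on $d$.
\end{lemma}

The two lemmas are proved in Appendices \ref{app:track} and \ref{app:speed}.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{Part 1.} Since $\Gap\le2$, we may assume that $\log t\ge8L$. Apply Lemma \ref{lem:track} with $s=\lceil\sqrt t\,\rceil$ and $\kappa=2/\log t$. This gives $U_t=\mathcal O(L^2/\log^2t)$ with an absolute constant. By Lemma \ref{lem:basic},
\[
\Gap(z_t)\le\frac{U_t+2L}{\log t}+2\sqrt{U_t}+4\eta_t=\mathcal O\Big(\frac{L}{\log t}\Big).
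\]

\emph{Part 2.} Let $t$ lie in epoch $j$, with $j$ large. All estimates below are uniform in $A$ and $t$, with constants that depend only on $d$. As $j\to\infty$,
\[
\kappa_j\sim\frac1{j\log j},\qquad\beta_t\kappa_j\sim\frac{\log j}{100L},\qquad\beta_t\sim\frac{\log t\log\log t}{300L},
\]
and $t$ exceeds every fixed power of $j$.

\emph{Step 1: the response stays near the average.} Apply Lemma \ref{lem:track} with $s=T_{j-4}$ and $\kappa=\max_{j-3\le k\le j}\kappa_k\sim\kappa_j$. Its first term is $\mathcal O(j^{-9/2}\cdot j\log^2j)$, and its last term is negligible. Hence, throughout the epoch,
\begin{equation}\label{eq:near}
U_t\le25L^2\kappa_j^2,\qquad\|\pi_t-w_t\|_1\le10L\kappa_j .
\end{equation}
Time increases by the factor $(j-1)^2$ during the rest phase of epoch $j-1$. Applying the lemma to that phase with $\kappa=0$, and using \eqref{eq:near} for epoch $j-1$, we get
\begin{equation}\label{eq:rested}
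U_{T_{j-1}}=\mathcal O(j^{-3}).
\end{equation}

\emph{Step 2: light and heavy actions.} We have $w_{t+1}-w_t=(z_{t+1}-w_{t+1})/t=\mathcal O(\kappa_j/t)$. The sum of $1/t$ over the epoch is $\mathcal O(\log j)$. So $w_t$ moves by $\mathcal O(1/j)$ during the epoch, and by \eqref{eq:near} so does $\pi_t$.

Let $M=j^{1/(8d+4)}$. Divide $(j^{-3/4},j^{-1/2}]$ into $2d+1$ intervals of the form $(\theta,\theta M]$. Since $\pi_{T_{j-1}}$ has at most $2d$ coordinates, one of these intervals contains none of them. Fix its left end $\theta$. Then every action is of one of two types for the whole epoch:
\[
\text{light: }\ \pi_{t,i}\le2\theta,\qquad\qquad\text{heavy: }\ \pi_{t,i}\ge\theta M/2 .
\]

\emph{Step 3: heavy actions move slowly.} Use \eqref{eq:defK} with $\kappa=\kappa_j$ in the growth phase and $\kappa=0$ in the rest phase. Since $u_t\equiv\log\pi_t$, \eqref{eq:near} gives, for every action,
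\begin{equation}\label{eq:vmax}
v_{t,i}\le\kappa\log d+2\beta_t\|\pi_t-w_t\|_1\le\big(\tfrac15+o(1)\big)\log j\le\tfrac14\log j .
\end{equation}
Suppose that $K_t\le2\theta\sqrt M$. Then heavy actions satisfy $v_{t,i}^2\le K_t/\pi_{t,i}\le4/\sqrt M\le1$. Using \eqref{eq:vmax} for the light ones, we get $Q_t\le K_t+4d\theta\log^3j$. By Cauchy--Schwarz and Lemma \ref{lem:basic},
\[
2\kappa(1-\kappa)\langle\pi_tv_t,u_t\rangle\le2\kappa\sqrt{2L^2K_t}\le K_t/4+8L^2\kappa^2 .
\]
Since $\kappa\le1/16$, $\kappa^2=o(\theta)$ and $\log^3j=o(\sqrt M)$, Lemma \ref{lem:speed} yields
\[
K_{t+1}\le\Big(1-\frac1{2t}\Big)K_t+\frac{\mathcal O(\theta\log^3j)}t\le\max\{K_t,\theta\sqrt M\}.
\]
At the start of the epoch, \eqref{eq:rested} gives $K_t=\mathcal O(\kappa_j^2+\beta_t^2U_t)=\mathcal O(j^{-1}\log^4j)\le\theta$. By induction, $K_t\le\theta\sqrt M$ during the growth phase. Changing $\kappa$ to $0$ changes $\sqrt{K_t}$ by at most $\sqrt2L\kappa_j=o(\sqrt\theta)$. A second induction gives $K_t\le2\theta\sqrt M$ during the rest phase. Thus $|v_{t,i}|\le1$ for heavy actions throughout the epoch.

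\emph{Step 4: the duality gap.} By \eqref{eq:payoff}, $\beta_tF\pi_t\equiv-v_t-(1-\kappa)\log\pi_t$. Lemma \ref{lem:basic} then gives
\[
\beta_t\Gap(\pi_t)\le2\log d+2\max_i\big\{v_{t,i}+(1-\kappa)\log\pi_{t,i}\big\}.
\]
For a heavy action the term in braces is at most $1$. For a light action it is negative, by \eqref{eq:vmax} and $\pi_{t,i}\le2j^{-1/2}$. Therefore $\Gap(z_t)\le2L/\beta_t+4\eta_t$, and the asymptotics of $\beta_t$ give the claim.
\end{proof}

The limit superior in \eqref{eq:main} matters. By Lemma \ref{lem:track} with $\kappa=0$, a schedule that holds $\beta_t$ constant over long stretches can have a polynomially small gap at their ends. Theorem \ref{thm:lower} shows that it must then have a much larger gap at other times.

\subsection{Polynomial convergence without geometric decay}
The lower bound depends on \eqref{eq:decay}. With the log barrier, the probability of an action with gap $\Delta$ decays only like $1/(\beta_t\Delta)$, and a much better rate is possible.

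\begin{theorem}\label{thm:barrier}
Let $\kappa=1/(12\sqrt d)$. There are constants $c_d,C_d>0$ such that OFTRL with the log barrier and step size $\eta_t=c_d\,t^{\kappa-1}$ satisfies $G_d(t)\le C_d\,t^{-\kappa}$ for all $t\ge2$.
\end{theorem}

This algorithm can be read as OMWU with gap-dependent step sizes. Let $\Delta_i$ be the excess of the cumulative loss $t(A\hat y_t)_i$ over its minimum, and let $\bar x=\max_ix_t(i)$. Then
\[
x_t(i)=\bar x\,e^{-\eta_{t,i}\Delta_i},\qquad\eta_{t,i}=\frac{\log(1+\eta_t\bar x\Delta_i)}{\Delta_i}\quad(\Delta_i>0).
\]
Like the adaptive rule of \cite{KJVM}, this step size is a logarithm divided by a gap. When $d=2$ there is just one such step size per player. So Theorem \ref{thm:lower} does not extend to step sizes that may depend on the observed payoffs.

\begin{proof}[Proof of Theorem \ref{thm:barrier}]
Write $\beta_t=ct^\kappa$ with $c\le1$. We show by induction that $K_t\le1/16$ if $c$ is small enough in terms of $d$. First, $K_1=\mathcal O(c^2)$.

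Suppose that $K_t\le1/16$. Then $|v_{t,i}|\le1/4$ for all $i$, so $Q_t\le K_t/2$. Since $u_t\equiv-1/\pi_t$,
\[
2\kappa(1-\kappa)\langle\pi_tv_t,u_t\rangle=-2\kappa(1-\kappa)\sum_iv_{t,i}\le2\kappa\sqrt{2dK_t}\le0.06 .
\]
Also $2(1-2\kappa)\ge3/2$, and $\beta_t^2(1+\beta_t)^2/t\le4c^2$. For small $c$, Lemma \ref{lem:speed} gives
\[
K_{t+1}\le\Big(1-\frac1t\Big)K_t+\frac{0.06+\mathcal O(c^2)}t\le\frac1{16}.
\]

By \eqref{eq:payoff}, $\beta_tF\pi_t\equiv(1-\kappa-v_t)/\pi_t$, and this vector is positive. Lemma \ref{lem:basic} yields
\[
\beta_t\Gap(\pi_t)\le\sum_i(1-\kappa-v_{t,i})\le3d .
\]
Finally, $S$ is Lipschitz and $\hat z_t-w_t=\mathcal O(1/t)$, so $\|z_t-\pi_t\|_1=\mathcal O(\beta_t/t)=\mathcal O(t^{-\kappa})$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}
A decreasing step size gives OMWU a uniform last-iterate rate, contrary to the conjecture of \cite{Cai24}. Among schedules fixed in advance, the best asymptotic rate is $\log^2d/(\log t\log\log t)$ up to an absolute constant. The geometric decay of suboptimal actions is what rules out a faster one.

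Three related questions are not settled here. The first is whether one payoff-dependent step size per player can give OMWU a polynomial uniform rate when $d\ge3$. The second is the best exponent in Theorem \ref{thm:barrier}. The third concerns the mirror descent form of the update, in which each past payoff keeps its own step size. It differs from \eqref{eq:omwu} when the step size varies.

\appendix
\section{Proof of Lemma \ref{lem:overshoot}}\label{app:overshoot}
Let $\omega=\sigma(1)-\gamma/36$. For $\delta\in[0,1/2]$, consider the $2\times d$ game
\[
A_{ij}=(\mathbf 1\{i=1\}-\delta)(\omega-\mathbf 1\{j=1\}).
\]
With $p=x(1)$ and $q=y(1)$, the payoff is $(p-\delta)(\omega-q)$. The column player can obtain $0$ by choosing $q=\omega$, and the row player can choose $p=1$. Hence
\begin{equation}\label{eq:gapwall}
\Gap(z)\ge(1-\delta)(q-\omega).
\end{equation}
The iterates are $p_1=1/2$, $q_1=1/d$ and, for $s\ge2$,
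\[
p_s=\sigma\big(-\beta^x_s(\omega-\hat q_s)\big),\qquad q_s=\sigma\big(\beta^y_s(\delta-\hat p_s)+1-\ell\big).
\]
They are continuous in $\delta$, and so is
\[
h(\delta)=\delta-\min_{2\le s\le t}\hat p_s .
\]
In the next three steps we assume that $h(\delta)\le\ell/B$.

\emph{Row 1 has a gap.} For $2\le s\le t$ we have $q_s\le\sigma(\ell\beta^y_s/B+1-\ell)$. By (ii), $q_s\le\sigma(1)$ for $s\le t$, and $q_s\le\sigma(1-\gamma)$ for $s\le t/2$. Both bounds also hold for $s=1$. Since $\sigma'>1/6$ on $[0,1]$, we have $\sigma(1-\gamma)\le\sigma(1)-\gamma/6$. At least a third of the $s$ terms in $\hat q_s$ have index at most $t/2$. Therefore
\[
\hat q_s\le\sigma(1)-\gamma/18=\omega-\gamma/36\qquad(2\le s\le t).
\]

\emph{Its probability decays.} By \eqref{eq:decay} and (iii),
\[
p_s\le e^{-\gamma\beta^x_s/36}\le\varepsilon:=\max\{B^{-3},t^{-3}\}\qquad(t^{1/3}\le s<t).
\]
Bounding the earlier terms by $1$, we get
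\begin{equation}\label{eq:phat}
\hat p_t\le t^{-2/3}+\varepsilon\le\tfrac19+\tfrac1{64}<\tfrac14 .
\end{equation}

\emph{The minimum in $h$ is almost attained at $t$.} We claim that
\begin{equation}\label{eq:almostmin}
\hat p_t\le\hat p_s+2B^{-3}\qquad(2\le s<t).
\end{equation}
Note that $\hat p_s\ge p_1/s=1/(2s)$. For $s<t^{1/3}$, the claim follows from \eqref{eq:phat}, because $t^{-2/3}+t^{-3}\le\frac12t^{-1/3}$ for $t\ge27$. For $s\ge t^{1/3}$, we have
\[
t\hat p_t\le s\hat p_s+\sum_{r=s}^{t-1}p_r+p_{t-1}\le s\hat p_s+2(t-s)\varepsilon .
\]
So $\hat p_t\le\max\{\hat p_s,2\varepsilon\}$. As $2t^{-3}\le\hat p_s$, the claim follows.

\emph{Choice of the game.} Clearly $h(0)<0$. If $h(1/2)\le\ell/B$, then \eqref{eq:phat} would give $h(1/2)>1/4\ge\ell/B$, a contradiction. By continuity there is $\delta\in(0,1/2)$ with $h(\delta)=\ell/B$.

For this $\delta$, \eqref{eq:almostmin} gives $B(\delta-\hat p_t)\ge\ell-2B^{-2}$. Using $\sigma'\le1/4$ and (i),
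\[
q_t\ge\sigma(1-2B^{-2})\ge\sigma(1)-\gamma/200 .
\]
By \eqref{eq:gapwall}, $\Gap(z_t)\ge\frac12\big(\frac\gamma{36}-\frac\gamma{200}\big)\ge\frac\gamma{100}$.\qed

\section{Proof of Lemma \ref{lem:track}}\label{app:track}
Let $\Phi(u)=\sum_b\log\sum_{i\in b}e^{u_i}$. For every $z\in\mathcal Z$ and every $u$,
\begin{equation}\label{eq:fenchel}
\KL(z\|S(u))=R(z)+\Phi(u)-\langle z,u\rangle\ge0 .
\end{equation}
Since $\langle w_t,u_t\rangle=0$, we have $U_t=R(w_t)+\Phi(u_t)$. The first two bounds now follow from
\[
-2L\le R(w_t)\le0,\qquad\beta_t\Gap(w_t)\le\Phi(u_t)\le2L+2\beta_t .
\]
The arguments of $S$ that define $z_t$ and $\pi_t$ differ by $\eta_tF(z_t-z_{t-1})$, whose entries lie in $[-2\eta_t,2\eta_t]$. Hoeffding's lemma, applied in each block, gives
\begin{equation}\label{eq:hoeff}
\KL(z_t\|\pi_t)\le4\eta_t^2 .
\end{equation}
This implies the third bound.

For the last bound we pass from time $r$ to $r+1$ in two moves. Write $w=w_r$, $\pi=\pi_r$, $z=z_{r+1}$ and $\beta_{r+1}=(1+\rho)\beta_r$, where $0\le\rho\le\kappa/r$.

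\emph{Changing $\beta$.} Let $\Lambda(h)=\Phi((1+h)\log\pi)$. By \eqref{eq:fenchel},
\[
\tilde U:=R(w)+\Phi(-\beta_{r+1}Fw)=\KL\big(w\|S((1+\rho)\log\pi)\big)=U_r-\rho\langle w,\log\pi\rangle+\Lambda(\rho).
\]
Suppose that $\kappa>0$, and put $\lambda=2\kappa\le1/2$. Taking $u=(1-\lambda)\log\pi$ in \eqref{eq:fenchel} gives $-\lambda\langle w,\log\pi\rangle\le U_r+\Lambda(-\lambda)$.

We have $\Lambda(0)=0$. For $h\ge-1/2$ and $\nu=S((1+h)\log\pi)$, Lemma \ref{lem:basic} gives
\[
\Lambda''(h)=(1+h)^{-2}\|\log\nu\|_\nu^2\le8L^2 .
\]
The linear terms in the Taylor expansion of $(\rho/\lambda)\Lambda(-\lambda)+\Lambda(\rho)$ cancel. Therefore
\[
\tilde U\le\Big(1+\frac\rho\lambda\Big)U_r+4L^2\rho(\lambda+\rho)\le\Big(1+\frac1{2r}\Big)U_r+\frac{12L^2\kappa^2}r .
\]
The final bound also holds when $\kappa=0$, since then $\tilde U=U_r$.

\emph{Changing $w$.} We have $w_{r+1}=(rw+z)/(r+1)$. We use convexity of $R$, then \eqref{eq:fenchel} at $(z,u_{r+1})$, and $\langle z,Fz\rangle=0$:
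\begin{align*}
U_{r+1}&\le\frac{rR(w)+R(z)}{r+1}+\langle z,u_{r+1}\rangle-R(z)+\KL(z\|\pi_{r+1})\\
&=\frac r{r+1}\Big[R(w)-R(z)-\beta_{r+1}\langle z,Fw\rangle\Big]+\KL(z\|\pi_{r+1})\le\frac r{r+1}\tilde U+4\eta_{r+1}^2 .
\end{align*}
The last inequality uses \eqref{eq:fenchel} and \eqref{eq:hoeff}.

Combining the two moves, with $\alpha_r=1/(2r+2)$,
\[
U_{r+1}\le(1-\alpha_r)U_r+\alpha_r\big(24L^2\kappa^2+8\beta_t^2/s\big).
\]
We iterate this and use $\prod_{r=s}^{t-1}(1-\alpha_r)\le\sqrt{(s+1)/(t+1)}$.\qed

\section{Proof of Lemma \ref{lem:speed}}\label{app:speed}
Let $\pi=S(u)$. Put $g=\pi$ for the entropy and $g=\pi^2$ for the log barrier. Differentiating $\log\pi\equiv u$ or $1/\pi\equiv-u$ gives
\begin{equation}\label{eq:jac}
J(u)a=g\,(a-\bar a),\qquad\langle a,J(u)a\rangle=\sum_ig_i(a_i-\bar a_i)^2,
\end{equation}
where $\bar a$ is the $g$-weighted mean of $a$ in each block. In particular $J$ is symmetric, and the formulas after \eqref{eq:payoff} hold.

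\emph{The derivative along the limiting flow.} Regard $u,\pi,a,v,K$ as functions of $(w,\beta)$. Let a dot denote the derivative along the vector field $\dot w=\pi-w$, $\dot\beta=\kappa\beta$. Then $\dot u=a$ and $\dot\pi=Ja=\pi v$. Using $\beta F(\pi-w)=\kappa u-a$, we find
\[
\dot a=\kappa a+(1-\kappa)\beta F(\pi-w)-\beta F\dot\pi=-(1-2\kappa)a+\kappa(1-\kappa)u-\beta F\dot\pi .
\]
Differentiate the second formula in \eqref{eq:jac}. The derivative of $\bar a$ contributes nothing, because $g(a-\bar a)$ sums to zero on each block. Hence
\[
\dot K=\sum_i\dot g_i(a_i-\bar a_i)^2+2\langle\dot\pi,\dot a\rangle .
\]
For the entropy, $\dot g=\pi v$ and $a-\bar a=v$. For the log barrier, $\dot g=2\pi^2v$ and $a-\bar a=v/\pi$. In both cases the first sum equals $Q$. Since $\langle\dot\pi,F\dot\pi\rangle=0$ and $\langle\dot\pi,a\rangle=K$, the derivative $\dot K$ is the expression in brackets in the lemma.

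\emph{The discretization error.} Since $a=-\beta F(\pi-(1-\kappa)w)$, we can write $K=\beta^2k(u,w)$, where
\[
k(u,w)=\big\langle F(S(u)-(1-\kappa)w),\ J(u)F(S(u)-(1-\kappa)w)\big\rangle .
\]
By \eqref{eq:jac}, $J(u)$ is a rational function of $S(u)$. Its denominators $\sum_{i\in b}g_i$ are at least $1/d$. By the chain rule, the derivatives of $S$ of each order are bounded on $\mathbb R^{m+n}$. So $k$ and its first two derivatives are bounded on $\mathbb R^{m+n}\times\mathcal Z$, by constants that depend only on $d$.

Write $\beta=\beta_t$. We have $\hat z_{t+1}=w_t+\mathcal O(1/t)$, and hence $z_{t+1}=\pi_t+\mathcal O(\beta/t)$. It follows that
\[
w_{t+1}-w_t=\frac{\dot w}t+\mathcal O\Big(\frac{1+\beta}{t^2}\Big),\qquad
\beta_{t+1}-\beta_t=\frac{\dot\beta}t+\mathcal O\Big(\frac\beta{t^2}\Big),\qquad
u_{t+1}-u_t=\frac{\dot u}t+\mathcal O\Big(\frac{\beta(1+\beta)}{t^2}\Big).
\]
The three increments themselves are $\mathcal O(1/t)$, $\mathcal O(\beta/t)$ and $\mathcal O(\beta/t)$. Taylor's theorem for $\beta^2k(u,w)$ now gives
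\[
K_{t+1}-K_t=\frac{\dot K}t+\mathcal O\Big(\frac{\beta^2(1+\beta)^2}{t^2}\Big),
\]
which is the claim.\qed

\end{document}
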